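# Stochastic Block BFGS: A Shorter Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the linear convergence theorem of Gower, Goldfarb and Richtárik for limited-memory stochastic block BFGS. The hypotheses are theirs: every subsampled Hessian lies between $\lambda I$ and $\Lambda I$, and the gradient sample is independent of the current metric. One two-point inequality, applied to a linear perturbation of the sampled function, controls the stochastic gradient. One splitting of a vector gives both eigenvalue bounds on the metric. The resulting contraction factor is strictly smaller than the original one. It stays below one for every inner loop length, on a stepsize range at least twice as long.

## 1. Problem

The task is to solve

$$\min_{x\in\mathbb R^d} f(x)\overset{\text{def}}{=}\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

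with each $f_i$ twice differentiable. For nonempty $S\subseteq[n]=\{1,\dots,n\}$ write $f_S\overset{\text{def}}{=}\frac1{|S|}\sum_{i\in S}f_i$. All norms are Euclidean.

## 2. Variable Metric Methods

The stochastic block BFGS method [2] takes steps

$$x_{t+1}=x_t-\eta H_tg_t,$$

where $g_t$ is the SVRG gradient estimate [4] and the metric $H_t$ is built from sketches of subsampled Hessians. The main theorem of [2] says that the method converges linearly when these Hessians are uniformly bounded above and away from zero and $\eta$ is small enough.

**Challenge:** Most of the work behind that theorem lies in two lemmas, one on the spectrum of $H_t$ and one on the second moment of $g_t$. A simpler proof has to simplify these without weakening the constants.

**Novelty:** Each lemma is obtained here from one substitution followed by a few lines of algebra.

### 2.1 Contributions

**(a) One comparison for the gradient.** The usual argument inserts the minimizer $w_*$, splits $g_t$ into two pieces by Young's inequality, and estimates each piece. We perturb the sampled function so that its gradient at $x_t$ is exact, and compare $x_t$ directly with the outer iterate. Neither $w_*$ nor the split is needed (Lemma 2).

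**(b) One splitting for the metric.** In [2], the lower bound on $H_t$ goes through the Sherman–Morrison–Woodbury formula for $H_t^{-1}$. The upper bound needs a separate norm estimate for an oblique projection and a geometric sum. We read both bounds from the quadratic form of the update itself, and get a smaller upper constant (Lemma 1).

**(c) The full theorem.** We recover the rate of [2] under the same conditions (Theorem 1). The same lines cover both choices of outer iterate and every inner loop length, provided $\eta\le 2\gamma\lambda/(\Gamma^2\Lambda(\Lambda+\lambda))$. Here $\gamma$ and $\Gamma$ bound the spectrum of $H_t$.

### 2.2 Background and Related Work

The analysis in [2] follows Moritz, Nishihara and Jordan [7], who bound the L-BFGS metric through traces and determinants. We keep their opening descent inequality. Their argument is still in use for preconditioned SVRG [11, Lemma 4.2 and Proposition 4.4].

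Without a metric, SVRG has a short proof based on the distance to $w_*$; see [4] and the recent exposition [5]. That proof does not transfer directly to a changing metric. Zhao, Haskell and Tan [12] develop a longer analysis through changes of coordinates, aimed at better dependence on the conditioning. Their spectral bound for single-vector L-BFGS already grows like $\kappa^M$, as ours does.

Adding a linear term to a sampled function is the device of Johnson and Zhang [4], who apply it at $w_*$. The closest precedent for Lemma 2 is Allen-Zhu's bound [1, Lemma 2.4], which also compares the inner and outer iterates directly. It leaves an inner product, which is cancelled there by momentum. Our bound has a squared gradient norm instead, and the descent step absorbs it. Inequality (5) below joins two textbook estimates [8, Section 2.1].

The splitting behind Lemma 1 is familiar from balancing and limited-memory preconditioners [3, 6]. It is also known that BFGS preserves order bounds relative to its target Hessian [9], which is the idea of our upper bound. Finally, Tan, Ma, Dai and Qian [10] analyze last-iterate SVRG by solving a scalar recursion, and we finish in the same way. None of these results is assumed below.

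## 3. Block L-BFGS Update

Let $G$ be a subsampled Hessian and let the sketch $D\in\mathbb R^{d\times q}$ have rank $q$. The block BFGS update of a symmetric matrix $H$ is

$$H^+=D\Delta D^T+(I-D\Delta D^TG)\,H\,(I-GD\Delta D^T),\qquad \Delta\overset{\text{def}}{=}(D^TGD)^{-1}. \tag{2}$$

With memory $M\ge1$, the metric $H_t$ is the result of applying (2) to $I$ once for each of the at most $M$ stored sketches, oldest first. The two-loop recursion of [2] evaluates $H_tg_t$ without forming this matrix.

## 4. Algorithm

**Algorithm 1** Stochastic Block BFGS [2]

Fix $w_0\in\mathbb R^d$, $\eta>0$ and an integer $m\ge1$. For $k=0,1,2,\dots$:

1. Put $x_0=w_k$.
2. For $t=0,\dots,m-1$:
   - Draw $T_t\subseteq[n]$ and a sketch $D_t$, and refresh $H_t$ using $G=\nabla^2f_{T_t}(x_t)$. The refresh may be skipped.
   - Draw $S_t\subseteq[n]$ and put $g_t=\nabla f_{S_t}(x_t)-\nabla f_{S_t}(w_k)+\nabla f(w_k)$.
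   - Put $x_{t+1}=x_t-\eta H_tg_t$.
3. **Option I:** $w_{k+1}=x_m$. **Option II:** $w_{k+1}=x_i$, with $i$ drawn independently and uniformly from $\{1,\dots,m\}$.

The set $S_t$ is uniform among subsets of a given size, so $\mathbf E[f_{S_t}]=f$. It is independent of everything drawn earlier, and hence of $H_t$. The proof in [2] uses this independence too. It holds for the Gaussian sketch, the factored sketch, and the sketch made of previously computed search directions. Nothing else about the sketches is used, apart from their full column rank.

## 5. Convergence

**Assumption 1.** *For some $0<\lambda\le\Lambda$, every $x\in\mathbb R^d$ and every nonempty $T\subseteq[n]$,*

$$\lambda I\preceq\nabla^2f_T(x)\preceq\Lambda I. \tag{3}$$

Put $\kappa\overset{\text{def}}{=}\Lambda/\lambda$, let $w_*$ be the minimizer of $f$, and put $\delta(x)\overset{\text{def}}{=}f(x)-f(w_*)$. If the Hessian of a function $\varphi$ obeys the bounds (3), Taylor's theorem gives

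$$\tfrac\lambda2\|y-x\|^2\le\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x)\le\tfrac\Lambda2\|y-x\|^2. \tag{4}$$

**Fact:** *For such a $\varphi$ and all $x,w$,*

$$\|\nabla\varphi(w)\|^2\le\kappa\|\nabla\varphi(x)\|^2+2\Lambda\big(\varphi(w)-\varphi(x)\big). \tag{5}$$

Indeed, take $y=w-\nabla\varphi(w)/\Lambda$. The lower bound in (4) at $x$, after completing the square, and the upper bound at $w$ give

$$\varphi(x)-\tfrac1{2\lambda}\|\nabla\varphi(x)\|^2\le\varphi(y)\le\varphi(w)-\tfrac1{2\Lambda}\|\nabla\varphi(w)\|^2,$$

which rearranges to (5). The case $\varphi=f$, $w=w_*$ is the familiar inequality

$$\|\nabla f(x)\|^2\ge2\lambda\,\delta(x). \tag{6}$$

The next two lemmas are proved in Sections 6 and 7.

**Lemma 1.** *Under Assumption 1, every limited-memory metric satisfies*

$$\gamma I\preceq H_t\preceq\Gamma I \tag{7}$$

*with $\gamma=1/(1+M\Lambda)$ and $\Gamma=\kappa^M\max\{1,1/\Lambda\}$.*

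This $\gamma$ is the lower constant of [2]. Since $(1+\sqrt\kappa)^{2M}$ is at least $\kappa^M$ and at least $\kappa^{M-1}(2\sqrt\kappa+\kappa)$, our $\Gamma$ is smaller than their upper constant $(1+\sqrt\kappa)^{2M}\big(1+\frac1{\lambda(2\sqrt\kappa+\kappa)}\big)$.

**Lemma 2.** *Under Assumption 1, fix $x,w\in\mathbb R^d$, let $S$ be a random subset with $\mathbf E[f_S]=f$, and put $g=\nabla f_S(x)-\nabla f_S(w)+\nabla f(w)$. Then $\mathbf E[g]=\nabla f(x)$ and*

$$\mathbf E\|g\|^2\le(1+\kappa)\|\nabla f(x)\|^2-\|\nabla f(w)\|^2+2\Lambda\big(f(w)-f(x)\big). \tag{8}$$

**Theorem 1.** *Let Assumption 1 hold, and let $0<\gamma\le\Gamma$ be any constants satisfying (7) at every step, for example those of Lemma 1. If*

$$0<\eta\le\frac{2\gamma\lambda}{\Gamma^2\Lambda(\Lambda+\lambda)}, \tag{9}$$

*then for every $m\ge1$ and either option, Algorithm 1 satisfies*

$$\mathbf E[f(w_k)-f(w_*)]\le r^k\big(f(w_0)-f(w_*)\big),\qquad k\ge0, \tag{10}$$

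*with the constant $r\in[0,1)$ given in (13). In particular, if*

$$0<\eta<\frac{\gamma\lambda}{2\Gamma^2\Lambda^2},\qquad m\ge\frac1{2\eta\big(\gamma\lambda-\eta\Gamma^2\Lambda(2\Lambda-\lambda)\big)}, \tag{11}$$

*then (10) holds with $r$ replaced by*

$$\rho=\frac{1/(2m\eta)+\eta\Gamma^2\Lambda(\Lambda-\lambda)}{\gamma\lambda-\eta\Gamma^2\Lambda^2}.$$

*In this case $r<\rho\le1$, and $\rho<1$ exactly when the inequality for $m$ is strict.*

*Proof.* Put

$$c=\tfrac12\eta^2\Gamma^2\Lambda,\qquad a=2\lambda(\eta\gamma-c),\qquad b=2c(\Lambda-\lambda).$$

Condition (9) says that $\eta\gamma\ge c(1+\kappa)$. Hence $a\ge2c\Lambda>b\ge0$. Also $a\le2\eta\gamma\lambda-(\eta\gamma\lambda)^2\le1$.

Let $\mathbf E_t$ average over $S_t$ alone, so that $x_t$, $w_k$ and $H_t$ are fixed. Using first (4) and (7), then (8), and then (6) at both $x_t$ and $w_k$,

$$\begin{aligned}
\mathbf E_t[\delta(x_{t+1})]
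&\le\delta(x_t)-\eta\gamma\|\nabla f(x_t)\|^2+c\,\mathbf E_t\|g_t\|^2\\
&\le\delta(x_t)-\big(\eta\gamma-c(1+\kappa)\big)\|\nabla f(x_t)\|^2-c\|\nabla f(w_k)\|^2+2c\Lambda\big(\delta(w_k)-\delta(x_t)\big)\\
&\le(1-a)\,\delta(x_t)+b\,\delta(w_k).
\end{aligned}$$

Since $x_0=w_k$ and $1-a\ge0$, induction on $t$ gives

$$\mathbf E[\delta(x_t)]\le r_t\,\mathbf E[\delta(w_k)],\qquad r_t\overset{\text{def}}{=}\frac ba+\Big(1-\frac ba\Big)(1-a)^t. \tag{12}$$

We have $0\le r_m\le\dots\le r_1<1$. So under either option $\mathbf E[\delta(w_{k+1})]\le r\,\mathbf E[\delta(w_k)]$, where

$$r\overset{\text{def}}{=}\frac1m\sum_{t=1}^mr_t<1. \tag{13}$$

This proves (10).

Now assume (11), which implies (9). Since $\sum_{t\ge1}(1-a)^t\le1/a$,

$$r\le\frac{1/m+b}{a}=\frac{1/(2m\eta)+\frac12\eta\Gamma^2\Lambda(\Lambda-\lambda)}{\gamma\lambda-\frac12\eta\Gamma^2\Lambda\lambda}<\rho.$$

The last step holds because $\rho$ has a numerator at least as large and a smaller positive denominator. Finally, the condition on $m$ in (11) is a rearrangement of $\rho\le1$, with equality in one exactly when there is equality in the other. $\square$

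**Remark.** The second half of Theorem 1, with Option II, is the theorem of [2]. That paper states $\rho<1$ also when $m$ equals its lower bound. There $\rho=1$, but the method still converges linearly because $r<1$.

## 6. Proof of Lemma 2

Unbiasedness follows from $\mathbf E[f_S]=f$. Consider the random function

$$\varphi(y)\overset{\text{def}}{=}f_S(y)+\big(\nabla f(x)-\nabla f_S(x)\big)^Ty.$$

It has the same Hessian as $f_S$, and

$$\mathbf E[\varphi]=f,\qquad\nabla\varphi(x)=\nabla f(x),\qquad\nabla\varphi(w)=\nabla f(w)-\big(g-\nabla f(x)\big).$$

Because $g-\nabla f(x)$ has mean zero, the expectation of (5) reads

$$\|\nabla f(w)\|^2+\mathbf E\|g\|^2-\|\nabla f(x)\|^2\le\kappa\|\nabla f(x)\|^2+2\Lambda\big(f(w)-f(x)\big).$$

This is (8). $\square$

## 7. Proof of Lemma 1

Consider one update (2), with $\lambda I\preceq G\preceq\Lambda I$. Split an arbitrary $v\in\mathbb R^d$ as

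$$v=u+Gz,\qquad z\overset{\text{def}}{=}D\Delta D^Tv.$$

The definition of $\Delta$ gives $z^TGz=v^TD\Delta D^Tv=v^Tz$, and so $u^Tz=0$. Therefore

$$v^TH^+v=u^THu+z^TGz,\qquad v^TG^{-1}v=u^TG^{-1}u+z^TGz. \tag{14}$$

Suppose that $\alpha^{-1}I\preceq H\preceq\beta I$, with $\alpha>0$ and $\beta\Lambda\ge1$. The triangle inequality, $G^2\preceq\Lambda G$ and Cauchy–Schwarz give

$$\|v\|^2\le\Big(\sqrt{\alpha\,u^THu}+\sqrt{\Lambda\,z^TGz}\Big)^2\le(\alpha+\Lambda)\,v^TH^+v.$$

Since $H\preceq\beta\Lambda G^{-1}$ and $1\le\beta\Lambda$, comparing the two identities in (14) term by term gives

$$v^TH^+v\le\beta\Lambda\,v^TG^{-1}v\le\kappa\beta\,\|v\|^2.$$

Thus one update replaces $(\alpha,\beta)$ by $(\alpha+\Lambda,\kappa\beta)$. Start from $H=I$ with $(\alpha,\beta)=(1,\max\{1,1/\Lambda\})$ and apply at most $M$ updates. $\square$

## 8. Summary

Under Assumption 1 and independent gradient sampling, the convergence theorem of [2], including its bounds on the metric, follows from Taylor's theorem, the two-point inequality (5) and the splitting (14). The descent step is inherited from [7], and the simplification lies in the two lemmas.

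The longer stepsize range comes from Lemma 2. The extension to Option I and to every $m$ comes from solving the recursion rather than summing it, which could also be done with the recursion in [2]. As in [2], the bound on $\Gamma$ grows exponentially with the memory $M$ when $\kappa>1$.
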